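# Demotion Ladders Are Asymptotically Robust Optimal When Features Arrive One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who publishes a rule rarely knows every way in which an individual can respond to it. Robust design evaluates a rule by its worst case over the unknown actions, and this criterion has been used to justify linear rules. The argument assumes that the individual produces all of his features in one move. In practice homework comes before the exam, and a student whose shortcut has failed can still go back to studying.

We determine what can be guaranteed when $n$ features are produced in sequence, the known actions are always available, and the unknown ones may depend on the past in any way. The optimal guarantee converges to a value given by a one-dimensional differential equation, and a *demotion ladder* comes within $O(n^{-1/3})$ of it. Linear rules can be arbitrarily worse. With one productive known action whose cost is a fraction $\gamma\le 1/2$ of the decision range, the guaranteed share of its output rises from $1-\gamma$ to $\exp(-e^{1-1/\gamma})$. The same theorem covers the sequential version of Carroll's contracting problem. Finally, if the rule may be drawn at random and then published, the cost of robustness vanishes as $n$ grows.

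## 1 Introduction

Grades, credit scores and performance reviews are computed from features that their subjects can influence. The designer of such a rule usually knows some ways of influencing the features, but not all of them. Tang, Ho and Liu (2021), following Carroll (2015), evaluate a rule by its worst case over all action sets that contain the known actions, and argue in favor of linear rules.

Their leading example is a student who is graded on homework and an exam. In their model he chooses a single action, which determines the joint distribution of both scores. The harmful unknown action is a free gamble that sometimes yields a good record and otherwise yields nothing. But a real student sees his homework score before he prepares for the exam. If the gamble has failed he can abandon it, and the teacher can make that worth his while. What is the robust optimal rule when the agent can change his mind?

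We keep the features, the bounded decision rule and the worst-case criterion, and change the timing. The agent chooses an action before each feature, knowing the earlier ones. The known actions $\mathcal A_d$ are available at every step. Other actions may appear or disappear depending on what he has done. We also let the decision cost the decision maker $\lambda\ge0$ per unit. The free decision of Tang et al. is $\lambda=0$, and Carroll's wage is $\lambda=1$.

**Our contribution** For every finite $\mathcal A_d$ and every $\lambda$, we find the limiting optimal guarantee and a rule that attains it (Theorem 1). The rule sets a performance standard and a rate of reward. When the agent falls behind, it moves him permanently to a slightly less attractive pair. For $\lambda=0$, sequential timing improves the optimal guarantee by a factor of up to $e/(e-1)$, and it lowers the worst-case price of robustness from $4$ to $e$ (Theorem 2). A lottery over the rules "$k$ strikes and you fail" removes that price in the limit (Theorem 3).

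The table gives the limiting guarantee per feature when the decision range is $1$ per feature and the only productive known action has mean $1$ and cost $c\le1/2$.

| Timing and rule | Free decision ($\lambda=0$) | Wage ($\lambda=1$) |
|---|---|---|
| One-shot, deterministic | $1-c$ | $(1-\sqrt c)^2$ (Carroll, 2015) |
| One-shot, randomized | $1-c$ | $\max_{0<\alpha<1}\frac{\alpha-c}{-\ln(1-\alpha)}$ (Kambhampati et al., 2025) |
| Sequential, deterministic | $\exp(-e^{1-1/c})$ | $1-c+c\ln c$ |
| Sequential, randomized | $1$ | $1-c$ |

### 1.1 Related Work

Kleinberg and Raghavan (2019) study how rules direct effort when the actions are known, and Harris et al. (2021) extend this to several rounds. Rosenfeld and Rosenfeld (2023) treat unknown manipulation costs in one-shot classification. Our starting point is Tang et al. (2021). Their linearity theorem does not hold as stated when the bound on the decision binds (Remark 1), so we derive the one-shot benchmark ourselves.

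Contract theory has two classical arguments for linearity. In Holmström and Milgrom (1987) the agent watches his own progress, and in Carroll (2015) he has unknown actions. We show that giving Carroll's agent the timing of Holmström and Milgrom overturns linearity. Kambhampati (2023) showed that randomization improves Carroll's guarantee. Peng and Tang (2024) and Kambhampati et al. (2025) give the optimal lottery, which is supported on linear contracts and in general falls short of the known surplus.

The closest dynamic model is that of Liu (2026), in which short-lived agents take observable actions and linear contracts remain optimal. Our agent is long-lived, and his actions are hidden. Chassang (2013) builds dynamic contracts that approximate linear benchmarks in very general environments, whereas we compute the maxmin value and find that it exceeds the linear one. Miao and Rivera (2016) study ambiguity about cash flows in continuous time.

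Several tools are borrowed. Free gambles as worst cases appear in Carroll (2015) and, in a dynamic setting, in Foster and Young (2010). Statistical review of an agent goes back to Radner (1985), and continuation utility as a state variable to Spear and Srivastava (1987). Our lower bound accumulates multipliers on continuation constraints, in the manner of Marcet and Marimon (2019). The telescoping step in Theorem 3 is a relative of the envelope argument used for randomized linear contracts.

## 2 A Model of Robust Sequential Decision-making

Features $x_1,\dots,x_n$ take values in a finite set $\mathcal X\subset\mathbb R$. A feature is worth $h(x)\in[0,1]$ to the decision maker, and $h(\underline x)=0$ for some $\underline x\in\mathcal X$. Write $H(\mathbf x)=\sum_t h(x_t)$. An action $(F,c)\in\Delta(\mathcal X)\times\mathbb R_+$ draws the next feature from $F$ at cost $c$.

**Action set** The known set $\mathcal A_d$ is finite and contains an action of cost zero. A *technology* $\mathcal A_a$ assigns to each history of past actions and features a finite list of actions that includes $\mathcal A_d$. The agent knows the technology. The decision maker observes only the features.

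We summarize $\mathcal A_d$ by the best mean that a mixture of known actions achieves at expected cost at most $r$:
$$M(r)=\max\Big\{\sum_a\pi_a\,\mathbb E_{F_a}[h]\ :\ \pi\in\Delta(\mathcal A_d),\ \sum_a\pi_ac_a\le r\Big\}.$$
This function is concave, nondecreasing and piecewise linear. Let $L$ be its slope at $0$.

**Decision rule** A rule is a map $f:\mathcal X^n\to[0,n\bar C]$, where $\bar C>0$. It is *linear* if $f(\mathbf x)=\beta+\sum_t\alpha_tx_t$. The decision maker publishes $f$, and the agent then produces the features one at a time. He receives $f(\mathbf x)$ minus his total cost, and she receives $H(\mathbf x)-\lambda f(\mathbf x)$.

**Robustness** The agent maximizes his expected utility and breaks ties in the decision maker's favor. Let $V_d(f|\mathcal A_a)=\frac1n\mathbb E[H-\lambda f]$ be her resulting utility per feature. The guarantee of $f$ is
$$V_d(f)=\inf_{\mathcal A_a}V_d(f|\mathcal A_a).$$

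Our rules are built from the following test.

**Definition 1** (Strike). A *review* with standard $m\in[0,1]$, slack $\epsilon>0$ and tolerance $B>0$ keeps a counter that starts at $0$ and changes by $m-\epsilon-h(x_t)$ each period. It ends in a *strike* when the counter first reaches or exceeds $B$.

We use two facts about a review.

- **(R1)** If it has run for $k$ periods, the sum of $h$ over them is at least $k(m-\epsilon)-B-1$.
- **(R2)** If the conditional mean of $h(x_t)$ is $m$ in every period, a strike has probability at most $e^{-8\epsilon B}$.

The first holds because the counter never exceeds $B+1$. For the second, Hoeffding's lemma shows that $\exp(8\epsilon\cdot\text{counter})$ is a supermartingale, and Ville's maximal inequality applies.

## 3 Main results: Demotion Ladders Attain the Optimal Guarantee

Define $\Pi:[0,\bar C]\to\mathbb R$ by
$$\Pi(0)=M(0),\qquad \Pi'(u)=\max_{0<r\le\bar C-u}\frac{\big(M(r)-\Pi(u)\big)_+}{r}.\tag{1}$$
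One can read $\Pi(u)$ as the output that can be guaranteed by conceding utility $u$ per feature to the agent. Appendix A checks that (1) has a unique solution, which is continuous, nondecreasing and concave, with $\Pi'\le L$.

For $u<\bar C$, let $\ell_u(w)=\Pi(u)+\Pi'(u)(w-u)$ be the tangent at $u$. By (1),
$$\ell_u(u+r)\ge M(r)\quad\text{for all }r\in[0,\bar C-u].\tag{2}$$
If $\Pi'(u)>0$, equality holds at some $r=r(u)>0$. Put
$$V^*=\max_{0\le u\le\bar C}\ \big(\Pi(u)-\lambda u\big),$$
and let $u^*$ be the smallest maximizer.

**Theorem 1.** *For every $n$, every rule satisfies $V_d(f)\le V^*$. If $u^*=0$, the zero rule attains $V^*$. Otherwise the demotion ladder of Definition 3 satisfies*
$$V_d(f)\ \ge\ V^*-(3L\bar C+7)\,n^{-1/3},$$
*and this bound holds however the agent breaks ties.*

The proof has three steps. We first identify distributions of features that an unknown technology can induce. We then construct a bad one for every rule. Finally we show that the ladder withstands every technology.

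### 3.1 Bounding the worst-case utility $V_d(f)$

Fix $f$. For a history $\eta$ of features, let $U(\eta)$ be the largest expected value of $f$ minus future costs that the agent can obtain from $\eta$ with known actions alone. Backward induction gives a strategy $\sigma$, depending only on past features, that attains $U$ at every history and is best for the decision maker among such strategies. Let $P_\eta$ be the law of $\mathbf x$ when $\sigma$ is followed from $\eta$, and let $R(\eta)$ be its expected future cost. Then
$$0\le U(\eta)\le U(\eta)+R(\eta)=\mathbb E_{P_\eta}[f]\le n\bar C.\tag{3}$$

**Definition 2.** A law $G$ on the feature vectors that extend $\eta_0$ is *stable from $\eta_0$* if, at $\eta_0$ and at every extension of it with positive probability, the history $\eta$ satisfies
$$\mathbb E_G[f\mid\eta]>U(\eta)\qquad\text{or}\qquad G(\cdot\mid\eta)=P_\eta .$$
It is *stable* if this holds from the empty history.

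**Lemma 1.** *If $G$ is stable, then $V_d(f)\le\frac1n\mathbb E_G[H-\lambda f]$.*

The technology behind this lemma offers one free course of action with law $G$, which the agent may abandon at any time. In the one-shot model such a course only has to be attractive at the start. Here it must remain attractive after every history.

**Lemma 2.** *For every $f$ and $\xi>0$ there is a stable $G$ with $\frac1n\mathbb E_G[H]\le\Pi\big(\frac1n\mathbb E_G[f]\big)+\xi$.*

*Proof Sketch.* The free course produces worthless features until a random time, and from then on it reproduces the outcomes of $\sigma$ at no cost. In each period, the chance of this lucky break is just large enough to keep the agent from returning to work. The break raises his utility by the cost $r$ that he saves, and it yields output at most $M(r)$. By (2), mixing it in never lifts the pair (utility, output) above the graph of $\Pi$. Both lemmas are proved in Appendix B. □

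### 3.2 Building the ladder

Suppose $u^*>0$. Let $J=\lceil n^{1/3}\rceil$, $s=u^*/(J+1)$, and $u_j=js$ for $0\le j\le J$. Concavity and the choice of $u^*$ give $\Pi'(u_j)>\lambda$. We may therefore set
$$r_j=r(u_j),\qquad m_j=M(r_j),\qquad w_j=u_j+r_j\le\bar C.$$

**Definition 3** (Demotion ladder). The agent starts on rung $J$. On rung $j\ge1$ he earns $w_j$ per period and is reviewed with standard $m_j$, slack $1/J$ and tolerance $J$. A strike moves him to rung $j-1$ from the next period on, and the counter is reset. On rung $0$ he earns $s\,h(x_t)$ per period and is no longer reviewed. The decision $f$ is the sum of his earnings.

An agent who meets the standard of rung $j$ with known actions nets at least $u_j$ per period. A demotion lowers this amount by $s$, through a change in the reward, the standard, or both.

**Lemma 3.** *Under the ladder, for every technology and every optimal strategy of the agent,*
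$$\tfrac1n\mathbb E[H-\lambda f]\ \ge\ V^*-3Ls-\frac1J-\frac{J(J+1)}n.$$

*Proof Sketch.* On rung $j$, reward and required output lie on the tangent $\ell_{u_j}$. On entering that rung the agent could secure about $u_j$ per remaining period, so he must expect to earn at least that much. The tangents become steeper down the ladder. Weighting the constraint for each rung by the increase in slope and adding gives the bound. The full proof is in Appendix C. □

### 3.3 Wrapping up

*Proof of Theorem 1.* Lemmas 1 and 2 give $V_d(f)\le V^*+\xi$ for every $\xi>0$. If $u^*=0$, then $V^*=M(0)$. Under the zero rule, repeating the best free known action is optimal for the agent, so that rule guarantees $M(0)$. If $u^*>0$, apply Lemma 3 with $s\le\bar Cn^{-1/3}$, $1/J\le n^{-1/3}$ and $J(J+1)\le6n^{2/3}$. □

With one productive action, (1) can be solved explicitly (Appendix E).

**Corollary 1.** *Let $\{0,1\}\subseteq\mathcal X\subset[0,1]$, $h(x)=x$ and $\mathcal A_d=\{(\delta_0,0),(F,c)\}$, where $c>0$ and $F$ has mean $\mu>0$. Put $\gamma=c/\bar C$.*

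1. *If $\lambda=0$, then*
$$V^*=\begin{cases}\mu\exp(-e^{1-1/\gamma}),&\gamma\le1,\\ \mu/(e\gamma),&\gamma\ge1.\end{cases}$$
*For every $n$, linear rules guarantee at most $\max_{0\le y\le1}(\mu y-\gamma y^2)$. This is less than $V^*$, and it is a vanishing fraction of $V^*$ as $\mu\to0$ with $\gamma$ fixed.*
2. *If $\lambda=1$, $c<\mu$ and $\bar C\ge1$, then*
$$V^*=\mu-c-c\ln(\mu/c).$$
*For every $n$, linear rules guarantee at most $(\sqrt\mu-\sqrt c)^2<V^*$.*

Every nonnegative wage schedule on $\mathcal X^n$ is bounded, so part 2 also gives the limiting value when wages have no cap.

### 3.4 Illustrating example: Homework, then an exam

Linearity already fails with two features. Let both be pass/fail, with $h(x)=x$ and $\lambda=0$. At each step the student can idle and fail, or study at cost $1$ and pass. Grades lie in $[0,8]$, so $\gamma=1/4$.

If he moves only once, the linear rule $4x_1+4x_2$ guarantees $3/4$, which is optimal by Theorem 2 below. If he moves twice, linear rules still guarantee at most $3/4$, by Corollary 1. Now consider
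$$f(1,1)=8,\qquad f(0,1)=2,\qquad f(1,0)=f(0,0)=0.$$
Studying twice is worth $6$ to the student, so $\mathbb E[f]\ge6$ under any technology. After a failed homework, studying is worth $1$, so $\Pr(0,1)\ge\Pr(0,0)$. At all four outcomes,
$$14H\ \ge\ 4+3f+4\big(\mathbf 1_{(0,1)}-\mathbf 1_{(0,0)}\big).$$
Taking expectations gives $V_d(f)\ge11/14\approx0.786$. With many assessments and the same $\gamma$, the optimal guarantee tends to $\exp(-e^{-3})\approx0.951$.

## 4 The Value of Timing and of Randomization

We compare $V^*$ with two benchmarks. In the *one-shot* model, each pure strategy that uses only known actions becomes a single known action $(P,R)$, where $P$ is its law on $\mathcal X^n$ and $R$ is its expected cost. The agent picks once from an arbitrary finite superset of these. The second benchmark is the value when there are no unknown actions. Theorems 2 and 3 identify the limits of these benchmarks, the first for $\lambda=0$, as
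$$V^{\rm one}=\max_{0\le r\le\bar C}M(r)\Big(1-\frac r{\bar C}\Big),\qquad V^{\rm full}=\max_{0\le r\le\bar C}\big(M(r)-\lambda r\big).$$

**Theorem 2.** *Let $\lambda=0$, so that $V^{\rm full}=M(\bar C)$.*

1. *In the one-shot model, no rule or lottery over rules guarantees more than $V^{\rm one}$. Threshold rules approach $V^{\rm one}$ as $n\to\infty$.*
2. *$V^*>V^{\rm one}$ unless $M$ is constant.*
3. *$M(\bar C)/e\le V^*\le M(\bar C/e)$. Moreover*
$$V^{\rm full}\le4V^{\rm one},\qquad V^{\rm full}\le eV^*,\qquad V^*\le\frac e{e-1}V^{\rm one},$$
*and each of these three inequalities is tight.*

The proof is in Appendix D.

**Remark 1.** Bounded linear rules need not be optimal even in the one-shot model. Take $n=1$, $\mathcal X=\{0,\frac12,1\}$, $h(x)=x$, $\bar C=1$, and known actions $(\delta_0,0)$ and $(\delta_{1/2},\frac14)$. Linear rules guarantee at most $1/4$, by Corollary 1. The rule $\min\{2x,1\}$ gives the agent at least $3/4$ and therefore guarantees $3/8$. Adding a positive constant to $h$ meets the eligibility condition of Tang et al. (2021), so their Theorem 1 fails as stated. The linear rule $2x$, which would match this guarantee, leaves the permitted range.

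Now let the decision maker draw the rule at random and publish it before the agent moves. As in Kambhampati et al. (2025), the technology may depend on the lottery but not on its outcome.

**Theorem 3.** *For every $\lambda\ge0$, the optimal guarantee of a lottery over rules in the sequential model converges to $V^{\rm full}$ as $n\to\infty$. It is approached by drawing $k$ uniformly from $\{1,\dots,K\}$, for large $K$, and awarding a fixed prize unless the agent collects $k$ strikes.*

An agent who often uses up $k$ strikes would gain a good deal from being allowed one more, because he could then return to the known actions and still win the prize. His utility is bounded, so this can happen for only a few values of $k$. Appendix F gives the proof.

## 5 Discussions and Future Work

The robust case for linear rules depends on the agent being unable to abandon a failed gamble. Once he can, the decision maker does better by offering a sequence of second chances on slowly worsening terms. For a free decision and one productive action, her loss from unknown actions is then exponentially small in the ratio of the decision range to the cost of effort. Under one-shot timing it is inversely proportional to that ratio.

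Our optimality results are asymptotic. We do not determine the optimal rule for fixed $n$, or whether the rate $n^{-1/3}$ is tight. We also assume that utility is additive across features and that the same known actions are available in every period. Known actions with lasting effects, such as studying that makes later studying easier, would be a natural next case.

## A Properties of $\Pi$

For $u<\bar C$ and $v\ge M(0)$, let
$$T(u,v)=\sup_{0<r\le\bar C-u}\frac{(M(r)-v)_+}r.$$
The function $M$ is affine on some interval $[0,\rho]$ with $\rho>0$. There, $(M(r)-v)/r=L-(v-M(0))/r$ is nondecreasing in $r$. The supremum is therefore attained on $[\min\{\rho,\bar C-u\},\,\bar C-u]$.

It follows that $T$ is continuous and locally Lipschitz in $v$. It takes values in $[0,L]$ and is nonincreasing in both arguments. Hence (1) has a unique solution on $[0,\bar C)$, which is nondecreasing and extends continuously to $\bar C$. Its derivative $T(u,\Pi(u))$ is nonincreasing, so $\Pi$ is concave.

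## B Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* Define a technology as follows. At a feature history $\eta$, as long as the agent has used only new actions, offer him one new action besides $\mathcal A_d$. It costs nothing and draws the next feature according to $G(\cdot\mid\eta)$. Once he has used a known action, offer only $\mathcal A_d$.

By stability and (3), $\mathbb E_G[f\mid\eta]\ge U(\eta)$ at every history that the new actions can reach. Leaving the new actions at $\eta$ is worth at most $U(\eta)$. By backward induction, his value at $\eta$ while he still has them is $\mathbb E_G[f\mid\eta]$.

An optimal strategy therefore leaves only at histories where $\mathbb E_G[f\mid\eta]=U(\eta)$. At these, stability gives $G(\cdot\mid\eta)=P_\eta$. His continuation is then an optimal strategy in known actions. By the choice of $\sigma$, it gives the decision maker at most $\mathbb E_{P_\eta}[H-\lambda f]=\mathbb E_G[H-\lambda f\mid\eta]$. So every optimal strategy gives her at most $\mathbb E_G[H-\lambda f]$. □

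*Proof of Lemma 2.* Let $z_t$ be the history consisting of $t$ copies of $\underline x$. We construct, for $t=n,\dots,0$, a law $G_t$ that is stable from $z_t$ and satisfies
$$\tfrac1n\mathbb E_{G_t}[H]\le\Pi\big(\tfrac1n\mathbb E_{G_t}[f]\big)+\xi_t,\qquad \xi_t=\xi\,(n-t)/n.\tag{4}$$
Then $G=G_0$ proves the lemma. Take $G_n$ to be the point mass at $z_n$, which has $H=0$.

Given $G_{t+1}$, write
$$P=P_{z_t},\quad u=U(z_t)/n,\quad r=R(z_t)/n,\quad v=\mathbb E_{G_{t+1}}[f]/n.$$
Give each known action a weight equal to its expected number of uses by $\sigma$ after $z_t$, divided by $n$, and put the remaining weight $t/n$ on a free action. This mixture has cost $r$ and mean at least $\mathbb E_P[H]/n$. Hence
$$\tfrac1n\mathbb E_P[H]\le M(r).\tag{5}$$

**Case 1: $v>u$.** Take $G_t=G_{t+1}$. The strict alternative of Definition 2 holds at $z_t$, and (4) is inherited.

**Case 2: $v\le u$ and $r=0$.** Take $G_t=P$. It is stable from $z_t$, because $P(\cdot\mid\eta)=P_\eta$. By (5), $\frac1n\mathbb E_P[H]\le\Pi(0)$, which gives (4).

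**Case 3: $v\le u$ and $r>0$.** By (3), $u<u+r\le\bar C$. Let $G^q=qP+(1-q)G_{t+1}$, and choose $q_0\in[0,1)$ with $q_0(u+r)+(1-q_0)v=u$. Then $\frac1n\mathbb E_{G^{q_0}}[f]=u$. Using (5), (2), the induction hypothesis and $\Pi\le\ell_u$,
$$\tfrac1n\mathbb E_{G^{q_0}}[H]\le q_0\,\ell_u(u+r)+(1-q_0)\,\ell_u(v)+\xi_{t+1}=\Pi(u)+\xi_{t+1}.$$
Take $G_t=G^q$ with $q$ slightly larger than $q_0$. Then (4) holds by continuity, and $\mathbb E_{G_t}[f]>U(z_t)$.

At a longer history $\eta$, the law $G_t(\cdot\mid\eta)$ is a mixture of conditional laws of $P$ and $G_{t+1}$. Each component has expected $f$ at least $U(\eta)$. Either some component of positive weight exceeds $U(\eta)$ strictly, or all such components equal $P_\eta$. Thus $G_t$ is stable from $z_t$. □

## C Proof for Lemma 3

*Proof.* Write $\ell_{u_j}(w)=a_j+\tau_jw$. Then
$$L\ge\tau_0\ge\dots\ge\tau_J>\lambda,\qquad a_0=M(0),\qquad m_j=a_j+\tau_jw_j.$$
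Let $N_j$ be the number of periods spent on rungs $j$ and below, and let $W_j$ be the earnings in those periods. Thus $N_J=n$ and $W_J=f$. Set $N_{-1}=W_{-1}=0$.

**Step 1: the agent's fallback.** We claim that
$$\mathbb E[W_j]\ge u_j\,\mathbb E[N_j]-sn\qquad(0\le j\le J).\tag{6}$$
When the agent enters rung $j$, the number $N_j$ of remaining periods is known. Consider the continuation that, on each rung $i\ge1$, plays a mixture of known actions with mean $m_i$ and cost at most $r_i$, and that plays a free action on rung $0$. A period on rung $i$ then has expected net reward at least $u_i$.

By (R2), the number $Z$ of further demotions satisfies $\Pr(Z\ge k)\le e^{-8k}$, so $\mathbb E[Z]\le1$. His rung never falls below $j-Z$, so this continuation is worth at least $N_j(u_j-s)$. An optimal strategy does at least as well after every history of positive probability, and its costs are nonnegative. If rung $j$ is never entered, then $N_j=W_j=0$. This proves (6).

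**Step 2: output on each rung.** Define
$$Y=\sum_{j=0}^J\big[a_j(N_j-N_{j-1})+\tau_j(W_j-W_{j-1})\big].$$
For $j\ge1$, the $j$th term is $m_j$ times the number of periods on rung $j$. By (R1), the total output on these rungs is at least the sum of these terms minus $n/J+J(J+1)$.

On rung $0$ the agent is paid $s$ per unit of output and has a free action with mean $M(0)$. His expected output there is therefore at least $a_0\mathbb E[N_0]$. Also $\tau_0W_0\le Lsn$. Together,
$$\mathbb E[H]\ge\mathbb E[Y]-Lsn-n/J-J(J+1).\tag{7}$$

**Step 3: summation by parts.** We have
$$Y-\lambda f=a_Jn+(\tau_J-\lambda)f+\sum_{j=0}^{J-1}\big[(a_j-a_{j+1})N_j+(\tau_j-\tau_{j+1})W_j\big].$$
By (6), the first two terms have expectation at least
$$n\big(\Pi(u_J)-\lambda u_J\big)-(\tau_J-\lambda)sn\ \ge\ nV^*-2\tau_Jsn,$$
where we used $u^*=u_J+s$ and concavity.

Again by (6), the $j$th bracket has expectation at least
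$$\big(\ell_{u_j}(u_j)-\ell_{u_{j+1}}(u_j)\big)\,\mathbb E[N_j]-(\tau_j-\tau_{j+1})sn.$$
Concavity gives
$$\ell_{u_j}(u_j)-\ell_{u_{j+1}}(u_j)=\Pi(u_j)-\Pi(u_{j+1})+\tau_{j+1}s\ \ge\ -(\tau_j-\tau_{j+1})s.$$
Since $N_j\le n$, the bracket has expectation at least $-2(\tau_j-\tau_{j+1})sn$. Adding, $\mathbb E[Y-\lambda f]\ge nV^*-2\tau_0sn$. Combine this with (7) and $\tau_0\le L$. □

## D Proof for Theorem 2

*Proof.* **Part 1.** Fix $\xi\in(0,1)$. For each known $(P,R)$ with $R>0$, add a free action that yields $(\underline x,\dots,\underline x)$ with probability $p=(1-\xi)\min\{1,R/(n\bar C)\}$ and otherwise draws from $P$. Under any rule it lowers the expected decision by at most $pn\bar C<R$, so it strictly dominates $(P,R)$. The agent thus always takes a free action.

An added action has output per feature at most $(1-p)M(R/n)\le V^{\rm one}+\xi$. A free known action has at most $M(0)\le V^{\rm one}$. This action set does not depend on the rule, so the bound also covers lotteries.

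Conversely, fix $r\le\bar C$ and pay $n\bar C$ if $H\ge n(M(r)-\xi)$, and $0$ otherwise. Repeating the mixture that attains $M(r)$ passes with probability $1-o(1)$ at expected cost at most $nr$. Any best response must therefore pass with probability at least $1-r/\bar C-o(1)$. Optimize over $r$ and let $\xi\to0$.

**Part 2.** If $M$ is not constant, then $\Pi'(0)=L>0$, so $V^*>M(0)\ge0$. This handles $r=0$ and $r=\bar C$ in the definition of $V^{\rm one}$. For $0<r<\bar C$, (1) gives $\Pi'\ge(M(r)-\Pi)/r$ on $[0,\bar C-r]$. Therefore
$$V^*\ge M(r)\big(1-e^{1-\bar C/r}\big)>M(r)\big(1-r/\bar C\big).$$

**Part 3.** Write $\rho=\bar C-u$. By (2) and concavity of $M$,
$$\frac d{du}\frac{\Pi}{\rho}=\frac{\Pi+\rho\Pi'}{\rho^2}\ge\frac{M(\rho)}{\rho^2}\ge\frac{M(\bar C)}{\bar C\rho}.$$
Integrating from $u=0$ to the point where $\rho=\bar C/e$ gives $V^*\ge M(\bar C)/e$.

For the upper bound, let $a+br$ be a supporting line of $M$ at $\bar C/e$, so that $a\ge M(0)$ and $b\ge0$. There is nothing to prove if $V^*\le a$. Otherwise choose $\hat u<u^*$ with $\Pi(\hat u)=a$. On $[\hat u,u^*)$ we have $\Pi'>0$ and $\Pi\ge a$, so
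$$\Pi'=\frac{M(r(u))-\Pi}{r(u)}\le b-\frac{\Pi-a}{r(u)}\le b-\frac{\Pi-a}\rho.$$
Hence $\frac d{du}\frac{\Pi-a}\rho\le\frac b\rho$. Integrating gives $\Pi-a\le b\rho\ln(\bar C/\rho)\le b\bar C/e$. By continuity, $V^*\le M(\bar C/e)$.

Taking $r=\bar C/2$ and $r=\bar C/e$ in the definition of $V^{\rm one}$ gives $V^{\rm one}\ge M(\bar C)/4$ and $V^{\rm one}\ge(1-1/e)V^*$.

For tightness, let $\bar C=1$ and use two known actions, so that $M(r)=a+r/2$ on $[0,1]$. If $a=0$, then $V^{\rm full}=1/2$, $V^{\rm one}=1/8$ and $V^*=1/(2e)$. Adding a constant to $M$ adds the same constant to $\Pi$. So $a=\frac12(1-2/e)$ gives $V^*=\frac12(1-1/e)$, while $V^{\rm one}=\frac12(1-1/e)^2$. □

## E Proof for Corollary 1

*Proof.* Here $M(r)=\mu\min\{1,r/c\}$, and the maximum in (1) is attained at $r=\min\{c,\bar C-u\}$. Thus $\Pi(u)=\mu(1-e^{-u/c})$ for $u\le\bar C-c$.

In part 2, $\Pi'=1$ at $u=c\ln(\mu/c)\le\mu-c\le\bar C-c$. By concavity this point maximizes $\Pi(u)-u$, which gives the stated value.

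In part 1, put $\rho=\bar C-u$ and $\rho_0=\min\{c,\bar C\}$. For $\rho\le\rho_0$ let $g=c\Pi/(\mu\rho)$. At $\rho_0$ its value is $g_0=1-e^{1-1/\gamma}$ if $\gamma\le1$, and $g_0=0$ otherwise. While $g<1$, equation (1) reads $dg/du=1/\rho$. So $g$ reaches $1$ at $\rho=\rho_0e^{g_0-1}$, and $\Pi$ is constant from there on. Hence $V^*=\mu\rho_0e^{g_0-1}/c$, as stated.

Now let $f=\beta+\sum_t\alpha_tx_t$. Its range forces $\beta\ge0$ and $\sum_t(\alpha_t)_+\le n\bar C$. In each period with $\alpha_t\mu\ge c$, add a free action with mean slightly above $\mu-c/\alpha_t$. The agent takes it, and he idles in the other periods. Therefore
$$V_d(f)\le\frac1n\sum_{t:\ \alpha_t\mu\ge c}(1-\lambda\alpha_t)\Big(\mu-\frac c{\alpha_t}\Big).$$

For $\lambda=1$, each term is at most $(\sqrt\mu-\sqrt c)^2$. With $z=\sqrt{\mu/c}>1$, the value $V^*$ exceeds this by $2c(z-1-\ln z)>0$.

For $\lambda=0$, each term is at most $\psi(\alpha_t)$, where $\psi(\alpha)=\mu^2\alpha/(4c)$ for $0\le\alpha\le2c/\mu$ and $\psi(\alpha)=\mu-c/\alpha$ beyond. This function is concave and increasing, with $\psi(0)=0$. By Jensen's inequality,
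$$V_d(f)\le\psi(\bar C)=\max_{0\le y\le1}(\mu y-\gamma y^2).$$
The right side is at most $\mu^2/(4\gamma)$, while $V^*$ is proportional to $\mu$. Since $\mu\le1$, it is also at most $\max_{0\le y\le 1}\mu y(1-\gamma y)=V^{\rm one}$, which is less than $V^*$ by Theorem 2. □

## F Proof for Theorem 3

*Proof.* Suppose first that there are no unknown actions. Under any rule the agent's utility is nonnegative, so his expected cost $nr$ satisfies $nr\le\mathbb E[f]\le n\bar C$. The decision maker then gets at most $M(r)-\lambda r\le V^{\rm full}$ per feature. This bounds every lottery.

For the converse, fix $r<\bar C$, $u\in(0,\bar C-r]$, $\epsilon>0$ and a positive integer $K$. Put $w=r+u$ and $m=M(r)$, and choose $B$ with $we^{-8\epsilon B}\le u/2$. Run reviews with standard $m$, slack $\epsilon$ and tolerance $B$, starting a new one after each strike. Let $f_k$ equal $nw$ if there are fewer than $k$ strikes, and $0$ otherwise.

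Fix a technology. Let $A_k\in[0,nw]$ be the agent's optimal utility under $f_k$. Let $p_k$ be the probability of at least $k$ strikes under any one of his optimal strategies for $f_k$.

Under $f_{k+1}$ he can follow that strategy until the $k$th strike and then repeat the known mixture that attains $M(r)$. If there is no $k$th strike, his payoff is unchanged. If there is one, his continuation payoff was at most $0$ under $f_k$. By (R2) it is now at least
$$nw(1-e^{-8\epsilon B})-nr\ \ge\ nu/2.$$
Hence $A_{k+1}-A_k\ge p_k\,nu/2$. Summing over $k$ gives
$$\sum_{k=1}^Kp_k\le\frac{2w}u.$$

With fewer than $k\le K$ strikes there are at most $K$ reviews, so (R1) gives $H\ge n(m-\epsilon)-K(B+1)$. Since $m\le1$ and $f_k\le nw$, the uniform lottery over $f_1,\dots,f_K$ guarantees at least
$$M(r)-\lambda(r+u)-\epsilon-\frac{2w}{uK}-\frac{K(B+1)}n.$$
Let $n\to\infty$, then $K\to\infty$, and then $u,\epsilon\to0$. Taking the supremum over $r<\bar C$ gives $V^{\rm full}$, by continuity of $M$. □
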